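\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\C}{\mathcal C[0,1]}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{A Short Proof of the Limit Theorem for Generating Function Tests
in Time Series of Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hudecov\'a, Hu\v{s}kov\'a and Meintanis test models for count time series by a
weighted distance between two estimates of the marginal probability generating
function. We give a short proof of their theorem on the null distribution,
including the convergence of the underlying process in $\C$, and correct a sign
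in its statement. Tightness follows from one elementary integral, and the
estimated parameters are handled by the mean value theorem. The only limit
theorems for dependent data that we need are the ergodic theorem and the scalar
martingale central limit theorem. The argument covers integer autoregression and
Poisson autoregression, and it uses only the first moment of the counts. For
integer autoregression, a variant needs no moment of the counts at all.

\medskip
\noindent\textbf{Keywords:} INAR model; INARCH model; goodness of fit;
probability generating function; tightness.

\noindent\textbf{AMS Subject Classification:} 62M10, 62F05, 60F17
\end{abstract}

\section{Introduction}

Let $\{Y_t\}_{t\in\mathbb N}$ be a stationary sequence of counts with marginal
probability generating function (PGF) $G(u)=\E u^{Y_1}$, $u\in[0,1]$. In the
integer autoregressive (INAR) and Poisson autoregressive (INARCH) models of order
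one, $G$ solves a simple functional equation. Hudecov\'a, Hu\v{s}kov\'a and
Meintanis \cite{HHM} built a goodness--of--fit statistic that measures how far
the empirical PGF is from solving it. Their main result, Theorem~4.1 of
\cite{HHM}, approximates the statistic by the weighted integral of the square of
a martingale process, asserts that this process has a Gaussian limit in $\C$, and
identifies the null distribution.

The proof in \cite{HHM} uses a Taylor expansion with a second order remainder and
the uniform ergodic theorem of Ranga Rao \cite{Rao}. It then verifies the three
conditions of a theorem of Ibragimov and Has'minskii \cite[pp.~380--381]{IH} on
integral functionals, which takes increment estimates for three processes.
Convergence in $\C$ calls for a further tightness argument, such as Kolmogorov's
criterion with a sharper increment estimate. Related statistics have been treated
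by other general tools. Schweer \cite{Schweer} gives a functional central limit
theorem for the empirical joint PGF under a drift condition. Faymonville et al.\
\cite{FJW} apply the theory of degenerate $V$--statistics of Leucht and Neumann
\cite{LN}. For independent data, Ebner and Hlubinka \cite{EH} combine a second
order expansion with limit theorems in a weighted $L^2$ space; for martingales in
Hilbert space see \cite{Jak}. The $V$--statistic and $L^2$ methods give the limit
of the statistic, but not convergence in $\C$.

Here we keep the martingale and the linear approximation found in \cite{HHM}, and
replace the general tools by two observations. The first is that
\begin{equation}\label{key}
\int_0^1\Big(\frac{d}{du}\,u^k\Big)^2du=\frac{k^2}{2k-1}\le k,
\qquad k=0,1,2,\dots
\end{equation}
By orthogonality, the derivative of the martingale then has expected squared
$L^2$ norm at most $\E Y_1$, and tightness is immediate. The second is that the
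empirical PGF is a power series whose coefficients are relative frequencies, so
the ordinary ergodic theorem already makes it converge uniformly, together with
its derivative. Both underlying devices are classical: they are the compactness
of a Sobolev ball in $\C$ and Scheff\'e's argument \cite{Scheffe}. Our point is
that they suffice. No second order remainder, uniform ergodic theorem, chaining
or infinite--dimensional central limit theorem is needed, and neither is any
H\"older estimate for the terms due to estimation.

Section~\ref{sec:stat} recalls the models and the statistic, and
Section~\ref{sec:asy} states the limit theorems. Section~\ref{sec:ext} removes
the moment assumption from the INAR model. The Appendix contains the proofs,
beginning with that of the main theorem, which does not depend on the others.

\section{Test statistics}\label{sec:stat}

Write $\I_t=\sigma\{Y_s,\ s\le t\}$. Both models have a parameter
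$\vartheta=(p,\theta)^\top$ and a conditional PGF of the form
\begin{equation}\label{cond}
\E[u^{Y_t}\mid\I_{t-1}]=g(u;\theta)\,a(u;p)^{Y_{t-1}},\qquad u\in[0,1],
\end{equation}
where $0^0=1$. As in \cite{HHM}, $\{Y_t\}$ is always the stationary and ergodic
solution of the model. Taking expectations in \eqref{cond} gives
\begin{equation}\label{fix}
G(u)=g(u;\theta)\,G(a(u;p)).
\end{equation}
For an estimator $\wh\vartheta=(\wh p,\wh\theta)^\top$ based on $Y_1,\dots,Y_T$
and a weight function $w\ge0$, the statistic of \cite{HHM} is
\begin{equation}\label{stat}
S_T=T\int_0^1\Big(\wh G(u)-g(u;\wh\theta)\,\wh G(a(u;\wh p))\Big)^2w(u)\,du,
\qquad \wh G(u)=\frac1T\sum_{t=1}^Tu^{Y_t}.
\end{equation}

\subsection{INAR model}

The hypothesis $\mathcal H_{01}$ is that, for some $p\in(0,1)$ and
$\theta\in\Theta$,
\begin{equation}\label{inar}
Y_t=\sum_{i=1}^{Y_{t-1}}U_{t,i}+\eps_t .
\end{equation}
Here the $U_{t,i}$ are Bernoulli variables with mean $p$, the innovation $\eps_t$
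has PGF $g(\cdot\,;\theta)$, and $\eps_t,U_{t,1},U_{t,2},\dots$ are independent
of each other and of the past. Thus \eqref{cond} holds with $a(u;p)=1+p(u-1)$.
If $\E\eps_1^2<\infty$, the stationary solution exists, is ergodic and has finite
mean \cite{DuLi}.

\subsection{INARCH model}

The hypothesis $\mathcal H_{02}$ is that, given $\I_{t-1}$, the count $Y_t$ is
Poisson with mean $\theta+pY_{t-1}$, for some $\theta>0$ and $p\in[0,1)$. (In
\cite{HHM} these parameters are called $\theta_1$ and $\theta_2$.) Now
\eqref{cond} holds with $g(u;\theta)=e^{\theta(u-1)}$ and $a(u;p)=e^{p(u-1)}$.
Again the stationary solution exists, is ergodic and has finite mean
\cite{FLO,Neumann}.

\section{Asymptotic results}\label{sec:asy}

All limits are taken as $T\to\infty$. The true parameter is
$\vartheta_0=(p_0,\theta_0)^\top$. A dot denotes differentiation in $\theta$, and
a prime denotes the derivative of a function of one variable.

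\subsection{INAR(1) model}

The assumptions are those of \cite{HHM}.
\begin{enumerate}
\item[(A.1)] The series follows \eqref{inar}, the set $\Theta\subset\mathbb R$ is
open, and $\E\eps_1^2<\infty$.
\item[(A.2)] The derivative $\dot g$ exists, and there are constants
$D_1,D_2,D_3>0$ and a measurable function $v$ such that, for $u\in[0,1]$ and
$|\theta-\theta_0|\le D_2$,
\[
|\dot g(u;\theta)-\dot g(u;\theta_0)|\le D_1|\theta-\theta_0|\,v(u),\qquad
|\dot g(u;\theta)|\le D_3\,v(u).
\]
\item[(A.3)] $0<\int_0^1w(u)\,du<\infty$ and $\int_0^1v^2(u)w(u)\,du<\infty$.
\item[(A.4)] For a fixed $q\ge1$,
\[
\sqrt T(\wh\vartheta-\vartheta_0)=\frac1{\sqrt T}\sum_{t=q+1}^T\ell_t+o_P(1),
\]
where the vectors $\ell_t=\ell(Y_t,\dots,Y_{t-q};\vartheta_0)\in\mathbb R^2$ are
square integrable martingale differences with respect to $\{\I_t\}$.
\end{enumerate}
Define $h=(h_1,h_2)^\top$ by
\[
h_1(u)=g(u;\theta_0)\,\frac{\partial}{\partial p}G(a(u;p))\Big|_{p=p_0},
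\qquad h_2(u)=\dot g(u;\theta_0)\,G(a(u;p_0)),
\]
and put
\begin{equation}\label{defZ}
\begin{gathered}
Z_t(u)=u^{Y_t}-g(u;\theta_0)\,a(u;p_0)^{Y_{t-1}},\\
\cZ_t(u)=Z_t(u)-h(u)^\top\ell_t,\qquad
\bar\cZ_T(u)=\frac1{\sqrt T}\sum_{t=q+1}^T\cZ_t(u).
\end{gathered}
\end{equation}

\begin{thm}[{\cite[Theorem 4.1]{HHM}}]\label{main}
Suppose that $\mathcal H_{01}$ and {\rm(A.1)--(A.4)} hold. There is a zero--mean
Gaussian process $\{\cZ(u);\,u\in[0,1]\}$ with covariance
$\E[\cZ_{q+1}(u_1)\cZ_{q+1}(u_2)]$ such that:
\begin{enumerate}
\item[\rm(i)] $S_T=\int_0^1\bar\cZ_T^2(u)w(u)\,du+o_P(1)$;
\item[\rm(ii)] $\bar\cZ_T$ converges in distribution to $\cZ$ in $\C$, provided
that the paths of $\bar\cZ_T$ belong to this space;
\item[\rm(iii)] $S_T$ converges in distribution to $\int_0^1\cZ^2(u)w(u)\,du$.
\end{enumerate}
\end{thm}

See the Appendix for the proof. Our wording departs from \cite{HHM} in two
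places, and the next two remarks show that both changes are forced.

\begin{remark}
Equation (17) of \cite{HHM} defines $\cZ_t$ with a plus sign, whereas the proof
there works with the minus sign of \eqref{defZ}. The minus sign is the right one.
Take Poisson innovations with mean $\theta$ and conditional least squares, so
that $\ell_t=B^{-1}x_te_t$ with $x_t=(Y_{t-1},1)^\top$, $B=\E x_tx_t^\top$ and
$e_t=Y_t-p_0Y_{t-1}-\theta_0$. As $u\to1$, we have $Z_t(u)/(u-1)\to e_t$ in mean
square and $h(u)/(u-1)\to(\E Y_1,1)^\top=B(0,1)^\top$. Hence $\cZ_t(u)/(u-1)$
tends in mean square to $0$ with the minus sign, and to $2e_t$ with the plus
sign. If $w$ is supported close enough to $1$, the two candidate limits in (iii)
therefore have different means. Our proof of (ii) works for either sign.
\end{remark}

\begin{remark}
The proviso in (ii) is tacit in \cite{HHM}, since (ii) has no meaning without it.
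It holds whenever $\dot g(\cdot\,;\theta_0)$ is continuous. This is the case if
$v$ is bounded, because the difference quotients in $\theta$ then converge
uniformly in $u$. It does not follow from (A.1)--(A.4) alone. Consider the mixed
Poisson family
\[
g(u;\theta)=1-\theta+\int_0^\theta\exp\{(u-1)|s-\tfrac12|^{-1/3}\}\,ds,
\qquad\theta\in(0,1),\quad\theta_0=\tfrac12 .
\]
It has finite variance. Since $e^{-x}\le6x^{-3}$, conditions (A.2) and (A.3) hold
with $v(u)=(1-u)^{-3}$ for $u<1$, $v(1)=1$ and $w(u)=(1-u)^6$. Matching the
probabilities $g(0;\theta)$ and $(1-p)g(0;\theta)$ of the transitions $0\to0$ and
$1\to0$ to their empirical values gives (A.4) by the delta method, and the second
coordinate of $\ell_t$ has positive variance. Yet $\dot g(u;\theta_0)$ equals
$-1$ for $u<1$ and $0$ for $u=1$, so $\bar\cZ_T$ can jump at $1$. Parts (i) and
(iii) cover such cases too.
\end{remark}

\subsection{INARCH(1) model}

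Define $h$ and the processes \eqref{defZ} with the functions $g$ and $a$ of the
INARCH model. Then $Z_t$, $h_1$ and $h_2$ are the quantities called $V_t$, $r_2$
and $r_1$ in \cite{HHM}. The following result contains Theorem~4.4 of that paper,
with the same correction of sign.

\begin{thm}\label{inarch}
Suppose that $\mathcal H_{02}$ and {\rm(A.4)} hold and that
$\int_0^1w(u)\,du<\infty$. Then the paths of $\bar\cZ_T$ are continuous, and all
conclusions of Theorem~\ref{main} hold.
\end{thm}

\section{Extension to heavy tails}\label{sec:ext}

The proof of Theorem~\ref{main} uses the moment condition in (A.1) only through
$\E Y_1<\infty$. If the weight $1-u$ is inserted in \eqref{key}, the integral
becomes bounded in $k$, and this removes the first moment as well.

\begin{thm}\label{heavy}
Let $\{Y_t\}$ be any stationary and ergodic solution of \eqref{inar}, and suppose
that {\rm(A.2)--(A.4)} hold. Then all conclusions of Theorem~\ref{main} hold.
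\end{thm}

An example is the INAR(1) model with discrete stable innovations,
$g(u;\theta)=\exp\{-\theta(1-u)^\alpha\}$ with $\theta>0$ and a known
$\alpha\in(0,1)$; see Goto and Bernard \cite{GB}. Its mean is infinite, and (A.2)
holds with $v=1$. Condition (A.4) remains an assumption on the estimator.

\appendix
\section{Proofs}

We use Birkhoff's ergodic theorem, the basic facts on weak convergence in
\cite{Bill99}, and the martingale central limit theorem of Billingsley
\cite{Bill61} and Ibragimov \cite{Ibr}: \emph{if $\{\xi_t\}$ is a stationary
ergodic sequence of real martingale differences with $\E\xi_1^2<\infty$, then
$T^{-1/2}\sum_{t\le T}\xi_t$ converges in distribution to $N(0,\E\xi_1^2)$.}

We abbreviate $g=g(u;\theta_0)$, $a=a(u;p_0)$ and $\wh a=a(u;\wh p)$, and read
$ku^{k-1}$ as $0$ when $k=0$. Every $o_P(1)$ term is uniform in $u\in[0,1]$.

\begin{proof}[Proof of Theorem~\ref{main}]
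Write $\bar\cZ_T=M_T-h^\top L_T$, where
\[
M_T(u)=\frac1{\sqrt T}\sum_{t=q+1}^TZ_t(u),\qquad
L_T=\frac1{\sqrt T}\sum_{t=q+1}^T\ell_t .
\]

\emph{Step 1: the martingale.} By \eqref{cond} and termwise differentiation of
the conditional PGF,
\[
Z_t(u)=u^{Y_t}-\E[u^{Y_t}\mid\I_{t-1}],\qquad
Z_t'(u)=Y_tu^{Y_t-1}-\E[Y_tu^{Y_t-1}\mid\I_{t-1}].
\]
Martingale differences are orthogonal, and conditional centring does not increase
a second moment. So \eqref{key} gives
\begin{equation}\label{energy}
\E\int_0^1M_T'(u)^2\,du\le\E\int_0^1\big(Y_1u^{Y_1-1}\big)^2du\le\E Y_1 .
\end{equation}
By the inequalities of Markov and Cauchy--Schwarz, with probability at least
$1-\E Y_1/K^2$ the function $M_T$ lies in the set
\[
\big\{f:\ f(1)=0,\ |f(u)-f(s)|\le K|u-s|^{1/2}\text{ for all }u,s\in[0,1]\big\},
\]
which is compact in $\C$ by the Arzel\`a--Ascoli theorem. Thus $\{M_T\}$ is
tight. The martingale central limit theorem applies to every linear combination
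of $Z_t(u_1),\dots,Z_t(u_m)$ and the coordinates of $\ell_t$, so the
finite--dimensional distributions of $(M_T,L_T)$ converge. By Prokhorov's
theorem,
\begin{equation}\label{joint}
(M_T,L_T)\xrightarrow{d}(M,L)\quad\text{in }\C\times\mathbb R^2,
\end{equation}
where $(M,L)$ is zero--mean Gaussian with the covariances of
$(Z_{q+1},\ell_{q+1})$. The Gaussian process $\cZ=M-h^\top L$ then has the
required covariance.

\emph{Step 2: the estimated parameters.} Let $\pi_k=P(Y_1=k)$, and let
$\wh\pi_k$ be the relative frequency of $k$ among $Y_1,\dots,Y_T$. Comparing
coefficients, we have on $[0,1]$
\begin{equation}\label{freq}
|\wh G-G|+|\wh G'-G'|\le\sum_{k\ge0}(1+k)\,|\wh\pi_k-\pi_k|=o_P(1).
\end{equation}
Indeed, $\E|\wh\pi_k-\pi_k|$ tends to zero by the ergodic theorem and is at most
$2\pi_k$, so the mean of the sum tends to zero by dominated convergence.

By (A.4) and \eqref{joint}, $\wh\vartheta-\vartheta_0=O_P(T^{-1/2})$. We may
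therefore assume that $\wh p\in(0,1)$ and that (A.2) applies between $\theta_0$
and $\wh\theta$. By the mean value theorem,
\begin{align}
g(u;\wh\theta)\,\wh G(\wh a)-g\,\wh G(a)
&=g\,\big[\wh G(\wh a)-\wh G(a)\big]+\big[g(u;\wh\theta)-g\big]\,\wh G(\wh a)
\notag\\
&=(\wh p-p_0)\,(u-1)\,g\,\wh G'(\tilde a)
 +(\wh\theta-\theta_0)\,\dot g(u;\tilde\theta)\,\wh G(\wh a),\label{mvt}
\end{align}
where $\tilde a=a(u;\tilde p)$, with $\tilde p$ between $p_0$ and $\wh p$ and
$\tilde\theta$ between $\theta_0$ and $\wh\theta$. Both $\tilde a$ and $\wh a$
are within $|\wh p-p_0|$ of $a$, and $G$ and $G'$ are uniformly continuous on
$[0,1]$. Hence \eqref{freq} and (A.2) give
\[
(u-1)\,g\,\wh G'(\tilde a)=h_1(u)+o_P(1),\qquad
\dot g(u;\tilde\theta)\,\wh G(\wh a)=h_2(u)+o_P(1)\,v(u).
\]
Moreover, $\sqrt T\,(\wh G(u)-g\,\wh G(a))$ differs from $M_T(u)$ only by end
terms, whose total is at most $q/\sqrt T$ in absolute value. Subtract $\sqrt T$
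times \eqref{mvt}, and use (A.4) and the bounds $|h_1|\le\E Y_1$ and
$|h_2|\le D_3v$. This yields
\begin{equation}\label{lin}
\sqrt T\,\big(\wh G(u)-g(u;\wh\theta)\,\wh G(\wh a)\big)
=\bar\cZ_T(u)+o_P(1)\,\big(1+v(u)\big).
\end{equation}

\emph{Step 3: conclusion.} Let $\|f\|^2=\int_0^1f^2(u)w(u)\,du$. By (A.3), the
functions $1+v$, $h_1$ and $h_2$ have finite norm. Therefore \eqref{lin} gives
$\sqrt{S_T}=\|\bar\cZ_T\|+o_P(1)$, and the map $(f,x)\mapsto\|f-h^\top x\|$ is
continuous on $\C\times\mathbb R^2$. By \eqref{joint},
$\|\bar\cZ_T\|\xrightarrow{d}\|\cZ\|$, and (i) and (iii) follow.

The function $h_1$ is continuous. If $h_2$ is continuous too, then
$(f,x)\mapsto f-h^\top x$ is a continuous map into $\C$, and \eqref{joint} gives
(ii). Otherwise the proviso in (ii) forces the second coordinate of $L_T$, and
hence of $L$, to vanish almost surely, and we may replace $h_2$ by $0$.
\end{proof}

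\begin{proof}[Proof of Theorem~\ref{inarch}]
Here (A.2) holds with $v=1$, and $h$ is continuous. The form of $a$ entered the
preceding proof only in Step~2. The coefficient of $\wh p-p_0$ in \eqref{mvt} is
now $(u-1)\,g\,\tilde a\,\wh G'(\tilde a)$, while $h_1(u)=(u-1)\,g\,a\,G'(a)$.
Both $\tilde a$ and $\wh a$ equal $a+o_P(1)$. If $p_0>0$, they lie in $[0,1]$
with probability tending to one, and nothing else changes. If $p_0=0$, then
$\wh p$ may be negative, but they lie in $[0,2]$ with probability tending to one.
In that case $Y_1$ is Poisson, so $G$ is smooth on $[0,2]$, and \eqref{freq}
holds there with $(1+k)2^k$ in place of $1+k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{heavy}]
In the proof of Theorem~\ref{main}, the finite mean was used only for
\eqref{freq} and the terms involving $G'$, and for the tightness of $\{M_T\}$.

For the former, put $H(z)=(1-z)G'(z)$ with $H(1)=0$, and define $\wh H$ in the
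same way from $\wh G$. Since $0\le k(1-z)z^{k-1}\le1$, the function $H$ is
continuous on $[0,1]$, and the argument for \eqref{freq} gives
\[
|\wh G-G|+|\wh H-H|\le2\sum_{k\ge0}|\wh\pi_k-\pi_k|=o_P(1).
\]
Thus $h_1=-gH(a)/p_0$ is continuous and bounded. The coefficient of $\wh p-p_0$
in \eqref{mvt} equals $-g\wh H(\tilde a)/\tilde p$, which is $h_1(u)+o_P(1)$ as
before.

For tightness, the formula for $Z_t'(u)$ remains valid for $u<1$, and
\eqref{energy} is replaced by
\begin{equation}\label{energy2}
\E\int_0^1(1-u)M_T'(u)^2\,du\le\E\frac{Y_1}{4Y_1-2}\le\frac12 .
\end{equation}
From $u\le a\le1$ and \eqref{fix} we also get
\[
\E M_T(u)^2\le G(u^2)-g^2G(a^2)\le(1-g^2)G(a^2)\le2(1-g)G(a)
=2\big(G(a)-G(u)\big).
\]
Put $\rho(r)=\int_r^1(G(a)-G(u))(1-u)^{-1}du$. Then $\rho(r)\to0$ as $r\to1$,
because
\[
\rho(0)=\int_{p_0}^1\!\int_0^1G'\big(1-s(1-u)\big)\,du\,ds
\le\int_{p_0}^1\frac{ds}{s}<\infty .
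\]
The function $M_T$ is continuous and $M_T(1)=0$. By the Cauchy--Schwarz
inequality and \eqref{energy2},
\[
\E\sup_{u\ge r}M_T(u)^2\le2\,\E\int_r^1|M_T(u)M_T'(u)|\,du\le2\sqrt{\rho(r)} .
\]
Split each increment of $M_T$ at $r$, and use \eqref{energy2} on $[0,r]$. This
gives
\[
\E\sup_{|u-s|\le\eta}|M_T(u)-M_T(s)|
\le\Big(\frac{\eta}{2(1-r)}\Big)^{1/2}+2\big(4\rho(r)\big)^{1/4}.
\]
With $r=1-\sqrt\eta$, the right--hand side does not depend on $T$ and tends to
zero as $\eta\to0$. Since also $\E M_T(0)^2\le1$, the sequence $\{M_T\}$ is tight
by the Arzel\`a--Ascoli criterion \cite[Theorem~7.3]{Bill99}.
\end{proof}

\end{document}
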